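# Parameterized Barzilai–Borwein Steps Attain the Optimal Complexity Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameterized Barzilai–Borwein (PBB) method chooses, through a parameter $m_k\in[0,1]$, a step size between the two classical BB step sizes. We determine how much this choice can gain on strictly convex quadratic problems with condition number $\kappa$. For every $\eta>0$ we construct an adaptive rule for $m_k$ that reduces the gradient norm by a factor $\varepsilon$ in $O(\kappa^{1/2+\eta}\log(1/\varepsilon))$ PBB steps, in any dimension. The rule starts from a point computed by logarithmically many ordinary gradient steps. The exponent $1/2$ is that of the conjugate gradient method and cannot be lowered, whereas each classical BB rule has worst-case exponent $1$. The construction keeps a small part of the gradient alive in order to hold the two BB step sizes apart, and passes this role down the spectrum.

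## 1 Introduction

We study the problem

$$\min_{\mathbf x\in\mathbb R^n} f(\mathbf x)=\tfrac12\mathbf x^{\mathrm T}A\mathbf x-\mathbf b^{\mathrm T}\mathbf x,\tag{1}$$

where $A$ is symmetric and is scaled so that its spectrum lies in $[1,\kappa]$. With $\mathbf g_k=\nabla f(\mathbf x_k)$, a gradient method for (1) is

$$\mathbf x_{k+1}=\mathbf x_k-\alpha_k^{-1}\mathbf g_k.\tag{2}$$

Put $\mathbf s_{k-1}=\mathbf x_k-\mathbf x_{k-1}$ and $\mathbf y_{k-1}=\mathbf g_k-\mathbf g_{k-1}$. The two choices of Barzilai and Borwein [2] are

$$\alpha_k^{BB1}=\frac{\mathbf s_{k-1}^{\mathrm T}\mathbf y_{k-1}}{\mathbf s_{k-1}^{\mathrm T}\mathbf s_{k-1}}\ \le\ \alpha_k^{BB2}=\frac{\mathbf y_{k-1}^{\mathrm T}\mathbf y_{k-1}}{\mathbf s_{k-1}^{\mathrm T}\mathbf y_{k-1}}.$$

Xu [17] joined them by the interpolated least squares model

$$\min_{\alpha>0}\ \|\alpha^{m_k}\mathbf s_{k-1}-\alpha^{m_k-1}\mathbf y_{k-1}\|^2,\qquad m_k\in[0,1].\tag{3}$$

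As $m_k$ varies, the solution sweeps the *BB interval* $[\alpha_k^{BB1},\alpha_k^{BB2}]$. Iteration (2) with this solution is the PBB method. The adaptive method of Zhou et al. [20], the family of Dai et al. [3], and the harmonic steps of Ferrandi et al. [5] with negative targets all select points of the same interval. Experiments in these papers indicate that the selection matters, and [17] proposes the study of further rules for $m_k$.

The published bounds do not show such an effect. Convergence of the BB method is due to Raydan [16], and its $R$-linear convergence to Dai and Liao [4]. Li and Sun [13] obtained the factor $1-1/\kappa$, which Li and Huang [14] extended to a broad class of rules. Yang and Yuan [18] proved that the worst asymptotic factor of either classical rule is exactly $(\kappa-1)/(\kappa+1)$, as for steepest descent. Li et al. [12] showed that superlinear convergence fails on an open set of problems when $n\ge4$.

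When step sizes are unrestricted, complexity of order $\sqrt\kappa$ is classical. It is obtained from Chebyshev steps [19] or from arcsine-distributed steps [1, 15]. These steps are generally not available to the PBB method. The BB interval is dictated by the previous gradient, and it shrinks to a point when one eigencomponent dominates that gradient. Long steps tend to produce exactly this situation.

We show that the restriction to the BB interval nevertheless costs nothing in the exponent of $\kappa$. The contributions are the following.

- We give a feedback rule that keeps the BB interval wide for arbitrarily long, by regulating the size of one cluster of gradient components.
- We show how to locate a lower cluster from observed scalars, and how to transfer the regulation to it using only steps in the BB interval.
- We combine these tools into a rule with complexity $O(\kappa^{1/2+\eta}\log(1/\varepsilon))$. The exponent $1/2$ is optimal.

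This is a complexity result in exact arithmetic. The rule needs a short start-up phase, spectral bounds and the target accuracy. Its constants are large, and it is not proposed as a practical solver.

Section 2 states the main theorem and collects facts about polynomials. Section 3 analyzes the BB interval, Section 4 gives the rule, and Section 5 proves the theorem. Section 6 concludes. All norms are Euclidean.

## 2 The PBB method with prescribed step sizes

### 2.1 Admissible steps and the main theorem

Call $\alpha_k$ *admissible* if it lies in the BB interval. Write $a=\alpha_k^{BB1}$ and $b=\alpha_k^{BB2}$. By [17, Section 2], the solution of (3) is the positive root of

$$m_k\alpha^2-(2m_k-1)a\alpha+(m_k-1)ab=0.$$

If $a<b$, an admissible $\alpha_k$ is therefore the PBB step with

$$m_k=\frac{a(b-\alpha_k)}{\alpha_k(\alpha_k-a)+a(b-\alpha_k)}\in[0,1].\tag{4}$$

If $a=b$, any $m_k$ will do. Selecting $m_k$ is thus the same as selecting an admissible $\alpha_k$.

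**Theorem 1.** *For each $\eta\in(0,1]$ there is a constant $C_\eta$ with the following property. Let $\varepsilon\in(0,\frac12]$ and $\omega\in(0,1]$. Suppose that the spectrum of $A$ lies in $[1,\kappa]$, and that the eigenvalues in $[0.95\kappa,\kappa]$ carry at least the fraction $\omega$ of $\|\mathbf g_0\|^2$. Then Algorithm 1, given $\eta,\kappa,\omega,\varepsilon$, reaches $\|\mathbf g_k\|\le\varepsilon\|\mathbf g_0\|$. It makes at most $C_\eta\log(\kappa/(\omega\varepsilon))$ start-up steps of the form (2), followed by at most*

$$C_\eta\,\kappa^{1/2+\eta}\log(1/\varepsilon)$$

*consecutive PBB steps with $m_k\in[0,1]$. Each step evaluates one gradient, and $m_k$ is computed from the gradient norms and BB scalars observed so far.*

Corollary 12 removes the hypothesis on the top of the spectrum by randomization.

**Remark 1.** The exponent $1/2$ is optimal. Every iteration (2) has $\mathbf g_k=Q(A)\mathbf g_0$ with $\deg Q\le k$ and $Q(0)=1$. The Chebyshev bound is sharp [10, Section 3.1]. In particular, for each $k$ there are a matrix $A$ with spectrum in $[1,\kappa]$ and a vector $\mathbf g_0$ such that

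$$\|Q(A)\mathbf g_0\|\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k\|\mathbf g_0\|$$

for all such $Q$. Appending a component of norm $\|\mathbf g_0\|$ at the eigenvalue $\kappa$ gives $\omega=\frac12$ and loses only a factor $\sqrt2$.

### 2.2 Spectral measures and polynomials

Normalize $\|\mathbf g_0\|=1$. Let $\mu_k(E)$ be the squared norm of the projection of $\mathbf g_k$ on the eigenspaces with eigenvalues in $E$, and let $d\nu_k=\lambda\,d\mu_k$. Then

$$d\mu_{k+1}=(1-\lambda/\alpha_k)^2d\mu_k,\qquad \alpha_k^{BB1}=\operatorname{mean}(\mu_{k-1}),\qquad \alpha_k^{BB2}=\operatorname{mean}(\nu_{k-1}).\tag{5}$$

Here the mean of a measure is its first moment divided by its mass. The *multiplier* of a sequence of steps is the product of their factors $1-\lambda/\alpha_k$. A step with $\alpha_k\in[1,\kappa]$ enlarges any mass by a factor at most $\kappa^2$.

Fix $\eta$ and define the constants

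$$J=\lceil3/\eta\rceil,\qquad K=24^J,\qquad\theta=10^{-8}/K,\qquad H=\theta^{-2},$$

together with

$$R=\kappa^{\eta/3},\quad\Gamma=\kappa^{\eta/(6J)},\quad N=\lceil\log^2\kappa\rceil,\quad\Lambda=\log(\kappa/\varepsilon),\quad\delta=\varepsilon^2\kappa^{-8}.$$

We assume that $\kappa$ exceeds a threshold depending only on $\eta$. This can be arranged by multiplying $f$ and $\kappa$ by a common constant. The symbols $O$ and $o$ refer to $\kappa\to\infty$ and are uniform in everything except $\eta$. The symbol $\tilde O$ also hides a power of $\log\kappa$ depending only on $\eta$.

A function $\varphi$ on $[0,q]$ is *damping below* $p$ if $\varphi(0)=1$, $\varphi$ is positive and nonincreasing on $[0,p]$, and $|\varphi|\le\varphi(p)$ on $[p,q]$. This property is preserved by products and by lowering $p$. It implies $|\varphi|\le1$.

**Lemma 2.** *Let $\varphi$ be damping below $p$, and let $\sigma$ be a measure on $(0,q]$ with mean $v\le p/2$. Then $\varphi^2\sigma$ has mean at most $4v$.*

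*Proof.* At least half of the mass of $\sigma$ lies in $[0,2v]$, where $\varphi\ge\varphi(2v)$. Above $2v$ we have $|\varphi|\le\varphi(2v)$. Each of the two ranges therefore contributes at most $2v$ to the new mean. ∎

For $0<p<q$, let $C(\lambda)=\prod_{i=1}^d(1-\lambda/\beta_i)$ be the Chebyshev polynomial of degree $d$ for $[p,q]$, with roots $q>\beta_1>\dots>\beta_d>p$. Put $S=\sum_i1/\beta_i$ and $\xi=2\operatorname{artanh}\sqrt{p/q}$, so that $\xi\ge2\sqrt{p/q}$.

**Lemma 3.** *Every partial product $\prod_{i\le l}(1-\lambda/\beta_i)$ is damping below $p$ on $[0,q]$. Moreover,*

$$S=\frac{d\tanh(d\xi)}{\sqrt{pq}},\qquad |C|\le2e^{-d\xi}\ \text{ on }[p,q],\qquad e^{-S\lambda/(1-\lambda/p)}\le C(\lambda)\le e^{-S\lambda}\ \text{ on }[0,p).$$

*Proof.* On $[0,p]$,

$$C(\lambda)=\cosh\Big(d\operatorname{arcosh}\frac{q+p-2\lambda}{q-p}\Big)\Big/\cosh(d\xi),$$

and on $[p,q]$ we have $|C|\le C(p)=1/\cosh(d\xi)$. Since $S=-C'(0)$, the first two displayed claims follow. The third follows from $-t/(1-t)\le\log(1-t)\le-t$.

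Fix $\lambda\in[p,q]$. The ratio $|\beta_i-\lambda|/(\beta_i-p)$ is at most $1$ exactly when $\lambda\le2\beta_i-p$. The partial products of these ratios therefore first decrease and then increase. The empty product is $1$ and the full product is $|C(\lambda)|/C(p)\le1$, so all of them are at most $1$. ∎

The next polynomial amplifies only the short interval $I_w=[0.98w,1.02w]$.

**Lemma 4.** *There are absolute constants $\gamma,\rho\in(0,0.01)$ with the following property. For $L\le\kappa$ and $5\le w\le L/R$ there is a polynomial $P_w$ of degree $\tilde O(\sqrt{L/w})$, with $P_w(0)=1$, such that:*

1. *its roots lie in $[w/5,0.6L]$, and their reciprocals sum to at most $7/w$;*
2. *$|P_w|\le2$ on $I_w$, and $|P_w|\le1$ on $[0,0.6L]\setminus I_w$;*
3. *$|P_w|\ge1+\rho$ on $[w/(1+\gamma),w]$;*
4. *with the roots in decreasing order, every proper partial product has modulus at most $1$ on $[0,0.6L]$.*

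*Proof.* On $t\ge1$, the function $\psi_s(t)=(t-1)e^{-st}$ is unimodal, with maximum $e^{-1-s}/s$ at $t_s=1+1/s$. This maximum decreases in $s$ and equals $1$ at $s_0=0.278\ldots$. Fix $s<s_0$ so close to $s_0$ that $t_s<4.7$, the maximum lies in $(1,2)$, and $\psi_s(t)\le1$ whenever $|t/t_s-1|\ge0.01$.

Take $p=w\log\kappa$, $q=0.6L$ and $d=\lceil(1+s)\sqrt{pq}/w\rceil$ in Lemma 3. Then $d\xi\ge2\log\kappa$ and $S=(1+s+o(1))/w$. Put $\beta=s/S$ and

$$P_w(\lambda)=(1-\lambda/\beta)\,C(\lambda).$$

Then $t_s\beta=(1+o(1))w$, which gives (1), and Lemma 3 gives (4).

On $[0,\beta]$ we have $|P_w|\le1$. On $[p,q]$ we have $|P_w|\le2\kappa^{-2}q/\beta<1$. On $[\beta,p]$ we have $|P_w(\lambda)|\le\psi_s(\lambda/\beta)$, with equality up to a factor $1+o(1)$ for $\lambda\le2w$. This gives (2), and it gives (3) for sufficiently small $\gamma$ and $\rho$. ∎

The last lemma is a form of the known principle that the history of a polynomial iteration determines spectral moments; compare [6, 8].

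**Lemma 5.** *If $\deg Q\le d$, then $\int Q^2d\mu_t$ and $\int Q^2d\nu_t$ can be computed from the numbers $\alpha_k$, $\|\mathbf g_k\|^2$ and $\alpha_{k+1}^{BB1}$ for $t\le k\le t+d$.*

*Proof.* Let $\pi_k=\prod_{l=t}^{k-1}(1-\lambda/\alpha_l)$. The polynomials $\pi_k^2$ and $\lambda\pi_k^2$ have degrees $0,1,\dots,2d+1$, so their span contains $Q^2$ and $\lambda Q^2$. Their integrals against $\mu_t$ are $\|\mathbf g_k\|^2$ and $\alpha_{k+1}^{BB1}\|\mathbf g_k\|^2$. ∎

## 3 An analysis of the BB interval

We first describe the idea. Suppose that $\mu_{k-1}$ has mass $1$ near a small number $\zeta$ and mass $h$ near $L$. If $\zeta/L\ll h\ll1$, then $\alpha_k^{BB2}\approx L$ and $\alpha_k^{BB1}\approx hL\ll L$. This is the regime examined in two dimensions in [17, Section 4]. The steps $0.6L$ and $L/3$ decrease and increase $h$ by bounded factors, so feedback can maintain the regime.

A step $\tau\ll L$ multiplies $h$ by about $(L/\tau)^2$. The regime survives it when $\tau$ is a large multiple of $\sqrt{\zeta L}$. About $\sqrt{L/\zeta}$ such steps reduce the mass near $\zeta$ by a constant factor, which is the accelerated rate.

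The obstacle is that an eigencomponent between $\tau$ and $L$ may grow. When this happens, we let it replace the cluster at $L$. Before giving up the old cluster, we use it to suppress the spectrum between the two for the rest of the computation.

Short steps have been used before to prepare long ones [7, 9], and the regrowth of suppressed components is studied in [21]. What is needed here in addition is to prevent one component from becoming too small.

The method works in *levels* $j=1,2,\dots,J$, with numbers $L_1=\kappa$ and $L_{j+1}\le2L_j/R$ found along the way. Define the *clusters* $W_i=[0.6L_i,L_i]$, the *gaps* $G_i=(L_{i+1},0.6L_i)$, and the budgets

$$T_j=\Gamma^{J+1-j}R^2\sqrt{L_j}\,\Lambda .$$

Within level $j$ we write $L=L_j$. For a measure $\mu$ with $d\nu=\lambda\,d\mu$, put

$$M=\mu([1,0.6L)),\qquad Y=\nu([1,0.6L)),\qquad Z=\nu([0.6L,L]),$$

$$v=\frac YM,\qquad u=\frac ZM,\qquad\chi=\frac{\nu([0.6L,0.9L))}{\nu([0.95L,L])}.$$

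Thus $v\ge1$ is the mean of the low part, and $u$ is the relative size of the current cluster. The algorithm stops as soon as $\|\mathbf g_k\|\le\varepsilon$, so we always assume $\|\mathbf g_k\|>\varepsilon$.

For a level that starts at time $k$ we use two hypotheses. Both are verified in Section 5.

**(E)** A number $X_0\le\theta L$ is known, and both $\mu_{k-1}$ and $\mu_k$ satisfy

$$\chi\le\tfrac1{200},\quad v\le\theta X_0,\quad \tfrac12X_0\le u\le40X_0,\quad M\le4^j,\quad\nu(\mathbb R)\le\kappa^7Z.$$

If $j>1$, these two measures agree on $[1,L]$ up to a factor $1+o(1)$.

**(G)** At all times $l\ge k-1$ under consideration, $\nu_l(G_i)\le\delta\kappa^{-2T_j}$ for every $i<j$.

### 3.1 Clearing the earlier clusters

The clusters $W_1,\dots,W_{j-1}$ are no longer regulated, and the steps of level $j$ amplify them. We handle them recursively. The procedure Clear$(0)$ does nothing. For $i\ge1$, Clear$(i)$ is as follows.

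> Repeat $N$ times: call Clear$(i-1)$; if $\alpha_k^{BB2}<0.55L_i$, return from Clear$(i)$; otherwise take the step $\alpha_k=\max\{\alpha_k^{BB1},0.55L_i\}$.
>
> If all $N$ repetitions are completed, call Clear$(i-1)$ once more and return.

Here $k$ always denotes the current time. Clear$(i)$ makes fewer than $(N+1)^i$ steps. All of them are admissible and at least $0.55L_i$. In particular, the multiplier of Clear$(j-1)$ on $[0,L]$ is nonincreasing and equal to $1-o(1)$.

**Lemma 6.** *Let $i<j$, let $p$ be a constant, and let Clear$(i)$ be called at time $k$. Suppose that $\nu_{k-1}(\mathbb R)$ and $\nu_k(\mathbb R)$ are at most $\kappa^pB$. Suppose also that, from time $k-1$ until the return, each gap has $\nu$-mass at most $B$ and $[1,L]$ has $\nu$-mass at least $B$. Then at the return time $k'$,*

$$\nu_{k'-1}(\mathbb R)\le24^i\,\nu_{k'-1}([1,L_{i+1}]).$$

*Proof.* The case $i=0$ is trivial, and we use induction on $i$. No step of Clear$(i)$ enlarges the measure on $[1,L_i]$, so $\nu([1,L_i])\le\kappa^pB$ throughout.

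The induction hypothesis applies to the first inner call. Whenever it applies to an inner call that returns at time $l$, we get

$$\nu_{l-1}(\mathbb R)\le24^{i-1}\nu_{l-1}([1,L_i]).\tag{6}$$

Then $\nu_l(\mathbb R)$ and $\nu_{l+1}(\mathbb R)$ are at most $\kappa^{p+5}B$. So the hypothesis applies to the next inner call with exponent $p+5$, and (6) holds after every inner call.

Suppose the procedure returns because $\alpha_{k'}^{BB2}<0.55L_i$. Markov's inequality gives

$$\nu_{k'-1}(\mathbb R)\le12\,\nu_{k'-1}([1,0.6L_i))\le24\,\nu_{k'-1}([1,L_{i+1}]).$$

Otherwise it takes $N$ steps of its own. By (6), each lies in $[0.55L_i,KL_i]$, so its factor has modulus at most $1-0.6/K$ on $W_i$. At least $N-1$ of these steps precede time $k'-1$. Hence

$$\nu_{k'-1}(W_i)\le(1-0.6/K)^{N-1}\kappa^pB\le B.$$

It follows that $\nu_{k'-1}([1,L_i])\le3\nu_{k'-1}([1,L_{i+1}])$, and (6) for the last inner call finishes the proof. ∎

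### 3.2 Keeping the interval wide

A *level step* with value $\beta$ calls Clear$(j-1)$ and then takes $\alpha_k=\beta$. At that moment we call $\mu_k$ the *state* and $\mu_{k-1}$ the *observed measure*. We use the following operations.

- A *hold at height $X$* is a level step with $\beta=0.6L$ if $\alpha_k^{BB1}>X$, and $\beta=L/3$ otherwise.
- A *run at height $X$* consists of at least $N$ consecutive holds at height $X$. It has exactly $N$ holds unless stated otherwise.
- A *shot* is a level step with a prescribed value $\tau\le0.6L$.

Each level begins with a run, and each shot is preceded and followed by a run. The factors of holds and clearing steps are damping below $L/15$ on $[0,0.6L]$. We impose two conditions.

**(R1)** Each run has height $X\le\theta L$, and its first state has $v\le\theta X$.

**(R2)** The run preceding a shot $\tau$ has height $X\le\theta\tau^2/L$.

**Lemma 7.** *Assume (E) and (G), and that (R1) and (R2) hold for all level steps taken so far. Then all steps of the level so far are admissible, and each level step changes $M$ by less than $1\%$. Every state so far, and also the next state, satisfies*

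$$M\ge\varepsilon^2/4,\qquad\nu(\mathbb R)\le\kappa^4M.\tag{7}$$

*Proof.* Call a measure *locked* if

$$\chi\le1/100,\qquad Y\le Z/100,\qquad u\le300\theta L.$$

We prove by induction over the level steps that all states and observed measures are locked, that Lemma 6 applies to each call of Clear$(j-1)$, and that each run starts with

$$Y\le10^{-4}Z,\qquad u\le55\theta L.\tag{8}$$

At the first level step this follows from (E) and (G), with $B=Z/2$ in Lemma 6. At later level steps, the observed measure on $[1,L]$ is either the previous state or, up to a factor $1+o(1)$, the current state. The numerical constants below leave room for such factors.

*The interval.* For a locked observed measure, (5) and Lemma 6 give

$$\frac u2\le\alpha_k^{BB1}\le2Ku<\frac L3,\qquad\alpha_k^{BB2}>0.6L.\tag{9}$$

For the lower bounds, discard the mass above $L$, which only lowers both means. The first mean is then at least $Z/(M+Z/(0.6L))$. The second is at least $0.9L\cdot0.99/1.01$. Thus both possible holds are admissible. By Markov's inequality, the observed measure also has $M\ge\frac49\varepsilon^2$.

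*One level step.* For $\beta\le0.6L$ we have $(0.9L-\beta)/(0.95L-\beta)\le18/19$. Hence $\chi$ does not increase from one state to the next.

For $\lambda,\beta\le0.6L$ we have $|(1-\lambda/\beta)^2-1|\le2\lambda L/\beta^2$. The step $\beta$ therefore changes $M$ by a relative amount at most $2vL/\beta^2$. By (R1) and Lemma 2, $v\le4\theta X$ during a run and at the state following it. With (R2), the relative change is at most $8\theta$.

A hold with value $0.6L$ multiplies $Z$ by a number in $[0.24,0.45]$. A hold with value $L/3$ multiplies it by a number in $[2.8,4]$. The corresponding factors for $u$ lie in $[\frac15,\frac12]$ and $[2,5]$.

*A run.* From the second hold on, the observed value of $u$ is within a factor $5$ of its value in the state. By (9), the hold decreases $u$ if $u>10X$, and increases it if $u<X/(10K)$. A run that starts with $u=u_0$ therefore satisfies

$$\min\{u_0/5,\ X/(50K)\}\le u\le\max\{5u_0,\ 50X\}.$$

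Since $v$ grows by at most a factor $4$, (8) gives

$$Y/Z=v/u\le\max\{2\cdot10^{-3},\,200K\theta\}.$$

So the states remain locked. Both $u_0$ and $X$ lie in $[1,\kappa]$. Within $O(\log\kappa)$ holds, $u$ therefore enters $[X/(50K),50X]$, and it stays there. The last state of the run and the following state satisfy $u\le50X$ and $Y/Z\le200K\theta$. In particular they satisfy (8).

*A shot.* By (9) and (R2),

$$\alpha_k^{BB1}\le101KX\le\tau\le0.6L<\alpha_k^{BB2},$$

so the shot is admissible. It multiplies $Y$ by at most $(L/\tau)^2$, and $Z$ by a number between $0.089(L/\tau)^2$ and $(L/\tau)^2$. Afterwards $Y/Z\le2400K\theta$ and $u\le51\theta L$. Hence (8) holds and the new state is locked.

*The next clearing.* If the present level step is taken at time $k$, put $B=\nu_{k-1}([1,L])/100$. Lemma 6 gives $B\ge\varepsilon^2/(100K)\ge\delta$, and shows that $\nu_k(\mathbb R)$ and $\nu_{k+1}(\mathbb R)$ are at most $\kappa^5B$. A level step retains at least one fifth of $Z$, so $\nu([1,L])\ge B$ throughout the next call. Lemma 6 therefore applies to that call, and the induction is complete.

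The first bound in (7) follows from $M\ge\frac49\varepsilon^2$ for the observed measures. The second follows from $\nu_k(\mathbb R)\le\kappa^2K\nu_{k-1}([1,L])$. ∎

### 3.3 Measuring the low part

For an integer $d\ge1$, define the filter

$$F_d(\lambda)=\prod_{i=1}^j(1-\lambda/L_i)^{dN^{j-i+1}}.$$

On $[0,0.6L]$ it satisfies $0\le F_d\le1$ and $F_d(\lambda)\ge1-2dN^j\lambda/L$.

**Lemma 8.** *Let $\mu_t$ be a state satisfying (7) and (G). Let $Q$ have degree at most $d$, all roots in $[1,\kappa]$, and $Q(0)=1$. If $2dN^j\le T_j$, then*

$$\int_{\lambda\ge0.6L}(F_dQ)^2\,d\nu_t=o(M),$$

*and the same holds with $\mu_t$ in place of $\nu_t$.*

*Proof.* On $W_i$ with $i\le j$,

$$|F_dQ|\le0.4^{\,dN^{j-i+1}}\kappa^{2dN^{j-i}}\le\kappa^{-10}.$$

By (7), the clusters contribute $o(M)$. The degree of $F_dQ$ is at most $2dN^j\le T_j$, so each gap contributes at most $\delta=o(M)$ by (G). ∎

To *measure* the first state $\mu_t$ of a run, we prolong the run to $2N^J+1$ holds and use Lemma 5 to compute

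$$\widehat M=\int F_1^2\,d\mu_t,\qquad\widehat v=\widehat M^{-1}\int F_1^2\,d\nu_t.$$

If $\nu_t((2L/R,0.6L))\le\delta$, then Lemma 8 gives

$$\widehat M=(1+o(1))M,\qquad\widehat v=(1+o(1))v.\tag{10}$$

## 4 Selecting $m_k$ level by level

To *apply a polynomial at height $X$*, we first make a run at height $X$. We then take the roots of the polynomial as shots, in decreasing order, each followed by a run at height $X$. Put $r=\lceil2\log\kappa/\log(1+\rho)\rceil$.

**Algorithm 1.** Stop at the first $k$ with $\|\mathbf g_k\|\le\varepsilon$. After the start-up, obtain $m_k$ from $\alpha_k$ by (4).

*Start-up.* Take $n_0=\lceil\theta^{-3}\log(\kappa/(\omega\varepsilon))\rceil$ steps with $\alpha_k=0.6\kappa$. Then take steps with $\alpha_k=\kappa/3$ as long as $\alpha_k^{BB1}\le\theta\kappa$. Enter level $1$ with $L_1=\kappa$ and $X_0=\theta\kappa$.

*Level $j$.* Put $L=L_j$ and $\zeta_0=L/(HR)^2$.

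1. **Smooth.** Make a run of $\lceil N\Lambda L/\zeta_0\rceil$ holds at height $X_0$.

2. **Isolate the cluster.** At height $100\zeta_0/\theta$, apply the Chebyshev polynomial for $[L/R,0.6L]$ of degree $\lceil N^3\Lambda\sqrt{RL}\rceil$.

3. **Accelerate.** For $\zeta=\zeta_0,\zeta_0/2,\dots$ with $\zeta\ge1$, put $\tau=H\sqrt{\zeta L}$ and repeat the following $\lceil N\Lambda\tau/\zeta\rceil$ times.
   - Make a run at height $100\zeta/\theta$, and take the shot $\tau$.
   - Make a run at height $\theta L$, and measure its first state $\mu_t$.
   - If $\widehat v>10\zeta$, go to Stage 4.

4. **Locate.** Examine $w=(L/R)(1+\gamma)^{-l}$ for $l=0,1,\dots$. For each $w$, put $d=r\deg P_w$ and prolong the current run until Lemma 5 yields
$$U_w=\int(F_dP_w^{\,r})^2\,d\nu_t .$$
Select the first $w$ with $U_w\ge\kappa^2\widehat M$.

5. **Transfer.** Put
$$L_{j+1}=1.025w,\qquad D=NT_{j+1},\qquad X=\frac{\theta w^2}{25L},\qquad X'=\frac{\theta X}{10}.$$
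   - At height $X$, apply the Chebyshev polynomial for $[2w,0.6L]$ of degree $\lceil D\sqrt{L/w}\rceil$.
   - At height $X$, apply $P_w$ repeatedly. In each application, measure the first state of the last run. End when $\widehat v\ge X'$.
   - Enter level $j+1$ with $X_0=X'$.

## 5 Convergence analysis

All assertions below concern the time before the algorithm stops. We verify (R1) and (R2) in chronological order, so Lemma 7 is available whenever it is used.

**Lemma 9.** *The start-up takes $O(n_0)$ steps, and level $1$ satisfies (E).*

*Proof.* The factor of the step $0.6\kappa$ has modulus at most $1-\theta^2/2$ on $[\theta^2\kappa/2,\kappa]$. This interval therefore has $\nu$-mass at most $\delta$ at times $n_0-1$ and $n_0$. Both measures have mean less than $X_0$. At time $n_0$ we also have

$$\chi\le\omega^{-1}(6/7)^{2n_0}\le1/200,\qquad Z\ge\omega\,3^{-n_0},\qquad M\le1.$$

The steps $\kappa/3$ increase neither $\chi$ nor the measure on $[1,0.6\kappa)$. Each multiplies $Z$ by a number in $[2.8,4]$.

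A measure with mean at most $X_0$ has $M\ge\varepsilon^2/2$ and $u\le2X_0$. The second part of the start-up therefore ends after $O(n_0)$ steps, at some time $k$. Whenever $M\ge\varepsilon^2/4$ we have $v\le\theta^2\kappa=\theta X_0$, and the next step changes $M$ by less than $1\%$. So $v\le\theta X_0$ holds up to time $k$.

The mean of $\mu_{k-2}$ is at most $X_0$, so $u\le33X_0$ at times $k-1$ and $k$. The mean of $\mu_{k-1}$ exceeds $X_0$ and is at most $u+v$. Hence $u\ge X_0/2$ at time $k-1$, and also at time $k$. Finally, $\nu(\mathbb R)=Y+Z\le2Z$. ∎

**Lemma 10.** *Assume (E) and (G). Stages 1–4 obey (R1) and (R2). If $\zeta_0\le1$, the algorithm stops by the end of Stage 1. If the algorithm does not stop, Stage 4 selects a number $w\in[5,L/R]$, and the measured state $\mu_t$ has the following properties.*

1. *$M\le2.1\cdot4^j$ and $v\le v_*$, where $v_*:=110w^2/(H^2L)\ge1$.*
2. *There is a set $\Omega\subset I_w$ with $\nu_t(\Omega)\ge4^{-r}M$ on which $|P_w|\ge1+\rho/5$.*

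*Proof.* *Stages 1 and 2.* The first run obeys (R1) by (E). The factor of a hold has modulus at most $1-\zeta_0/L$ on $[\zeta_0,0.6L)$. Since $Y\le4^j\kappa$ initially, Stage 1 leaves

$$\nu([\zeta_0,0.6L))\le\delta.\tag{11}$$

If $\zeta_0\le1$, this contradicts (7), so the algorithm has stopped.

Let $\zeta_0>1$. By Lemma 3, (11) persists throughout Stage 2. Hence $v\le2\zeta_0$, which gives (R1). The shots are at least $L/R$, and

$$100\zeta_0/\theta\le\theta H^2\zeta_0=\theta(L/R)^2/L,$$

which gives (R2).

The polynomial of Stage 2 has modulus at most $2\exp(-2N^3\Lambda\sqrt L)$ on $[L/R,0.6L]$. Stage 3 contains only $O(N\Lambda\sqrt L)$ shots, and each enlarges masses by at most $\kappa^2$. Therefore

$$\nu([L/R,0.6L))\le\delta\quad\text{throughout Stage 3}.\tag{12}$$

In particular, (10) holds for every measurement of Stage 3.

*Stage 3.* Here $\tau\le L/R$. We claim that in each repetition, up to the moment of the shot,

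$$v\le100\zeta,\qquad\nu([\zeta,2\tau])\le\delta.\tag{13}$$

For the first repetition this follows from (11).

Consider a later repetition. The previously measured state had $v\le22\zeta$, allowing for a halving of $\zeta$. Only holds and clearing steps have followed, so Lemma 2 gives $v\le88\zeta$.

All factors have modulus at most $1$ on $[1,2\tau]$, so the second bound in (13) persists while $\zeta$ is fixed. The multiplier since the start of the level also has modulus at most $1$ there. By Markov's inequality, $M\le2\mu([1,2\tau])\le2\cdot4^j$ before each shot.

On $[\zeta/2,1.5\tau]$, the factor of a shot has modulus at most $1-\zeta/(2\tau)$. When all repetitions for $\zeta$ are complete, we thus have

$$\nu([\zeta/2,1.5\tau])\le\delta.\tag{14}$$

The next value of $2\tau$ is $\sqrt2\,\tau$, so (13) continues to hold.

By (13), the run before the shot obeys (R1). It obeys (R2) because $100\zeta/\theta\le\theta H^2\zeta=\theta\tau^2/L$. After the shot,

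$$v\le102\,\zeta(L/\tau)^2=102L/H^2\le\theta^2L.$$

So the run at height $\theta L$ obeys (R1) as well.

Suppose that the repetitions for the last value $\zeta\in[1,2)$ were completed without passing to Stage 4. The last measured state would satisfy (14) and $v\le11\zeta$. Markov's inequality would give $M\le2\delta$, contrary to (7). Hence Stage 4 is reached.

*Stage 4.* From now on $M$ and $v$ refer to $\mu_t$. We have $v\ge9\zeta$. The range $[1,\zeta)$ has $\nu_t$-mass at most $\zeta M$. By (12) and the second bound in (13),

$$\nu_t((2\tau,L/R))\ge M.$$

To each candidate $w$ attach the cell $(w/(1+\gamma),w]$. Only $O(\log\kappa)$ cells meet $(2\tau,L/R)$, so one of them has $\nu_t$-mass at least $M/\kappa$.

For a candidate $w>2\tau$ we have $d=\tilde O(\sqrt{L/w})$, so Lemma 8 applies. On its cell, $F_d\ge1-\tilde O(\sqrt{w/L})=1-o(1)$ and $P_w^{2r}\ge\kappa^4$. Every such candidate whose cell has mass at least $M/\kappa$ therefore passes the test.

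It follows that some $w>2\tau$ is selected, and that each higher cell has mass less than $M/\kappa$. Thus $\nu_t((w,0.6L))=o(M)$. On $[1,w]$, the last shot enlarged masses by at most $(w/\tau)^2$. By (13),

$$v\le102\,\zeta(w/\tau)^2+o(1)\le v_* .$$

Here we used $w^2/(H^2L)=\zeta(w/\tau)^2\ge4$. This proves (1).

Let $\Omega=\{\lambda\in[1,0.6L):P_w(\lambda)^{2r}>\kappa/2\}$. Then $\Omega\subset I_w$ by Lemma 4, and on $\Omega$ we have $|P_w|\ge(\kappa/2)^{1/(2r)}\ge1+\rho/5$. Since $w$ passed the test, Lemma 8 gives

$$\int_{\lambda<0.6L}P_w^{2r}\,d\nu_t\ge(1-o(1))\kappa^2M.$$

The complement of $\Omega$ contributes at most $\kappa Y/2\le\kappa^2M/2$. On $\Omega$ we have $P_w^{2r}\le4^r$. This proves (2). ∎

**Lemma 11.** *Assume (E) and (G). Stage 5 obeys (R1) and (R2), and it applies $P_w$ at most $O(D)$ times. When it ends, level $j+1$ satisfies (E), and the last two measures satisfy*

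$$\nu(G_j)\le\delta\kappa^{-4T_{j+1}}.\tag{15}$$

*Proof.* All shots are at least $w/5$, so (R2) holds by the choice of $X$. Write $M_t$ for the value of $M$ at time $t$. The definitions give

$$v_*\le\theta X'/1000,\qquad X\le w^2/L\le w/R.$$

*The Chebyshev polynomial.* While it is being applied, the multiplier since time $t$ is damping below $2w$. Lemma 2 gives $v\le4v_*\le\theta X$, so (R1) holds.

By Lemma 3, $0.9D\le Sw\le D$. The polynomial has modulus at most $e^{-0.18D}$ on $[w/5,0.6L]$, and it is at least $e^{-2.1D}$ on $I_w$. Since $D=NT_{j+1}$ and $T_{j+1}\ge\Lambda$, we obtain

$$\nu([w/5,0.6L))\le\kappa^2e^{-D/3}\le\delta\kappa^{-4T_{j+1}}.\tag{16}$$

Since time $t$ there have been $\tilde O(D\sqrt{L/w})$ holds and clearing steps, each with value at least $L/3$. On $I_w$ their multiplier is $\exp(-\tilde O(D\sqrt{w/L}))=e^{-o(D)}$. Hence

$$\nu(\Omega)\ge4^{-r}e^{-5D}M_t.\tag{17}$$

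*The applications of $P_w$.* By Lemma 4, the bound (16) remains valid for the set $[w/5,0.6L)\setminus I_w$ at all later times of the stage.

On $[1,w/5)$, every factor since time $t$ is positive and nonincreasing. Weighting by a nonincreasing function cannot raise a mean. The restriction of $\mu$ to $[1,w/5)$ therefore has mean at most $v_*$. Consequently,

$$\nu(I_w)\le Y\le\nu(I_w)+2v_*M.\tag{18}$$

Suppose that an application starts with $\nu(I_w)\le1.1X'M$. By (16), this is true of the first one. During the application, $\nu(I_w)$ grows by at most a factor $4$.

The reciprocals of all values $\alpha_k$ in the application sum to at most $8/w$. Indeed, the shots contribute at most $7/w$, and the other steps contribute $o(1/w)$. The $\mu$-mass of $[1,w/5)$ thus loses a fraction at most $16v_*/w=o(1)$. The $\mu$-mass of $[w/5,0.6L)$ is $O(X'M/w)+\delta=o(M)$. So $M$ changes only by a factor $1+o(1)$ during the application, and $M\le(1+o(1))M_t$.

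By (18), $v\le5X'\le\theta X$ throughout the application. This gives (R1).

The measurement at the end satisfies (10). The $\tilde O(1)$ steps of the last run change $\nu(I_w)$ and $M$ only by factors $1+o(1)$. If $\widehat v<X'$, the next application therefore starts with $\nu(I_w)\le1.1X'M$, as required.

Each application multiplies $\nu(\Omega)$ by at least $(1+\rho/5)^2(1-o(1))\ge1+\rho/5$. On the other hand, $\nu(\Omega)\le Y\le\kappa M_t$. By (17), there are at most $O(D)$ applications.

*The new level.* At the end $\widehat v\ge X'$. By (10) and (18), the last two measures satisfy

$$0.9X'M\le\nu(I_w)\le5X'M.$$

We have $I_w\subset[0.95L_{j+1},L_{j+1}]$, and the rest of $[w/5,0.6L)$ obeys the bound (16). This proves (15).

Let primes on $M,v,u,\chi,Z$ denote these quantities for level $j+1$. Then

$$M'=(1+o(1))M\le4^{j+1},\quad v'\le2v_*\le\theta X',\quad\tfrac12X'\le u'\le6X',\quad\chi'\le\tfrac1{200}.$$

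Also $X'\le\theta L_{j+1}$, and (7) gives $\nu(\mathbb R)\le\kappa^7Z'$ for both measures. The two measures differ by one step with value at least $L/3$, so they agree on $[1,L_{j+1}]$ up to $1+o(1)$. This is (E). ∎

*Proof of Theorem 1.* We show by induction that each level $j$ that is reached satisfies (E), makes only admissible steps, and lasts at most $T_j/2$ iterations. Hypothesis (E) comes from Lemma 9 for $j=1$, and from Lemma 11 for $j>1$.

Consider the first $T_j/2$ iterations of level $j$, and let $i<j$. Since $T_{l+1}\le T_l/2$ for every $l$, at most $T_{i+1}$ iterations have passed since level $i+1$ began. By (15),

$$\nu(G_i)\le\kappa^{2T_{i+1}}\cdot\delta\kappa^{-4T_{i+1}}\le\delta\kappa^{-2T_j}.$$

So (G) holds during these iterations, and Lemmas 7, 10 and 11 apply to them.

Each level step costs $\tilde O(1)$ iterations. Stages 1–4 together cost

$$\tilde O\big(R^2\Lambda+\sqrt{RL_j}\,\Lambda\big)=\tilde O(T_j/\Gamma).$$

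Stage 5 costs

$$\tilde O\big(D\sqrt{L_j/w}\big)=\tilde O\big(T_{j+1}\sqrt{L_j/L_{j+1}}\big)=\tilde O(T_j/\Gamma).$$

Since $\Gamma$ is a fixed positive power of $\kappa$, the total is less than $T_j/2$. The level therefore ends within the iterations considered, and the induction is complete.

If level $J$ is reached, then $L_J\le\kappa(2/R)^{J-1}\le2^JR\le(HR)^2$. Hence $\zeta_0\le1$, and the algorithm stops in this level by Lemma 10. The number of iterations after the start-up is at most

$$\sum_jT_j/2\le T_1=\kappa^{1/2+5\eta/6}\log(\kappa/\varepsilon)=O\big(\kappa^{1/2+\eta}\log(1/\varepsilon)\big).$$

All of them are admissible, and so they are PBB steps by (4). ∎

**Corollary 12.** *Let $A$ be any symmetric positive definite matrix, let $\mathbf x_0$ be arbitrary, and let a bound $0<\ell\le\lambda_{\min}(A)$ be given. Put $\kappa=\lambda_{\max}(A)/\ell$, and let $p,\varepsilon\in(0,\frac12]$. With probability at least $1-p$, a randomized initialization using $O(\log(n\kappa/(p\varepsilon)))$ gradient evaluations, followed by $O(\kappa^{1/2+\eta}\log(1/\varepsilon))$ consecutive PBB steps, reduces the gradient norm to $\varepsilon\|\nabla f(\mathbf x_0)\|$.*

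*Proof.* From a random vector, $O(\log(n/p))$ steps of the power method give a number in $[0.95\lambda_{\max},\lambda_{\max}]$ with probability at least $1-p/2$ [11]. Dividing it by $0.95$ gives $\bar L$ with $\lambda_{\max}\in[0.95\bar L,\bar L]$.

Let $\mathbf g=\nabla f(\mathbf x_0)$. Replace $\mathbf x_0$ by $\mathbf x_0+\|\mathbf g\|\mathbf z/\bar L$, where $\mathbf z$ is uniform in the unit ball. The new gradient has norm at most $2\|\mathbf g\|$.

Every one-dimensional marginal of $\mathbf z$ has density at most $\sqrt n$. With probability at least $1-p/2$, the component of the new gradient along a fixed top unit eigenvector therefore has modulus at least $p\|\mathbf g\|/(5\sqrt n)$. Apply Theorem 1 to $f/\ell$, with upper spectral bound $\bar L/\ell$, with $\omega=p^2/(100n)$, and with tolerance $\varepsilon/2$. ∎

**Remark 2.** The proof uses the model (3) only through the interval that it sweeps. Theorem 1 therefore holds equally for the convex combinations of BB step sizes studied in [3].

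## 6 Concluding remarks

We have determined the best complexity exponent that can be obtained by selecting the interpolation parameter of the PBB method on strictly convex quadratics. After a start-up of logarithmic length, it is $1/2$. Confining every step to the BB interval loses at most a factor $\kappa^{\eta}$, for any fixed $\eta>0$, against the worst-case bound of the conjugate gradient method.

Three questions remain open. The first is whether the start-up can be omitted, so that all steps from an arbitrary initial point are admissible. The second is whether the factor $\kappa^\eta$ can be replaced by a constant. The third is whether the exponent $1/2$ can be reached by a rule that stores boundedly many scalars and tolerates rounding errors. Algorithm 1 does neither, since it reconstructs moments from its history and relies on suppressing gradient components far below machine precision.
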